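\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{ntheorem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bern}{\mathop{\mathrm{Bern}}\nolimits}
\theoremstyle{plain}
\theoremheaderfont{\itshape}\theorembodyfont{\itshape}
\theoremseparator{.}
\newtheorem{theorem}{Theorem}
\theorembodyfont{\upshape}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Securely Computing the Modulo-2 Sum Over the Binary Modulo-2 Adder Multiple-Access Wiretap Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the secure computation of the modulo-2 sum $U$ of memoryless binary sources over the binary modulo-2 adder multiple-access wiretap channel. Goldenbaum, Boche, and Poor showed that if each source on its own is independent of $U$, then the \emph{secrecy computation-capacity} coincides with the computation capacity $(1-H(p))/H(U)$, where $p$ is the crossover probability at the legitimate receiver. A short and self-contained proof is given here. Decoding errors are weighted by a random variable that does not depend on the code, and correct decisions by its reciprocal. Some linear code has mean weighted error at most one, and every code has mean weighted success at most one. A single appeal to the weak law of large numbers then gives both achievability and a strong converse. The proof uses no source or channel coding theorem, no typical sets, and no information inequalities.
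\end{abstract}

\section{Introduction}\label{sec:introduction}
In \cite{GBP}, Goldenbaum, Boche, and Poor add an eavesdropper to the computation problem of Nazer and Gastpar \cite{NG}. Several terminals observe memoryless binary sources and transmit over a binary modulo-2 adder multiple-access wiretap channel (MAWC). The legitimate receiver needs the modulo-2 sum of the sources, and the eavesdropper should learn nothing about any one of them. The main result \cite[Th.\,4]{GBP} says that secrecy costs no rate when each source is independent of the sum.

The proof in \cite{GBP} concatenates a linear source code with a linear channel code and quotes a coding theorem for each. Its converse is a separate argument, based on data processing and the capacity of the binary symmetric channel (BSC). Most of the work is therefore done by results established elsewhere.

In this paper, we prove the theorem in full without those results. Let $V$ be the probability of the sum sequence and noise sequence that actually occur, multiplied by the number of channel output words. We show that
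\begin{align*}
\E\bigl[V\,\ind{\text{decoding fails}}\bigr]&\leq1\quad\text{for some linear code}\;,\\
\E\bigl[V^{-1}\ind{\text{decoding succeeds}}\bigr]&\leq1\quad\text{for every code}\;.
\end{align*}
Each bound follows by taking the mean of one displayed inequality. In probability, $V$ tends to infinity at rates below the claimed capacity and to zero at rates above it. Failures of the linear code must thus be rare in the first case, and successes of any code must be rare in the second. Secrecy follows at once from linearity and the independence assumption. The argument also yields a \emph{strong converse}, which is not stated in \cite{GBP}.

\subsection{Related Work}\label{sec:related_work}
The idea of applying the same linear map at all terminals is due to K\"orner and Marton \cite{KM}. Nazer and Gastpar carry it over to noisy channels in \cite{NG}, building on Elias \cite{Elias} and Wyner \cite{Wyner}. That such encoders give perfect secrecy under the independence assumption is the observation of \cite{GBP}, which we reuse.

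For a single transmitter, Massey studies linear joint source-channel codes in \cite{Massey}. Ray et al.\ show in \cite[Th.\,5]{Ray} that one random matrix with typical set decoding is optimal over a binary additive noise channel. We also use one random matrix, but a different decoder and analysis.

Closest to our analysis are Han's information-spectrum bounds \cite[Lemmas~3.1 and~3.2]{Han}, the second of which extends the converse of Verd\'u and Han \cite{VH}. Yaguchi and Hayashi give versions for additive noise in \cite[Lemmas~4 and~7]{YH}. The variable $V$ already appears there, as do single-transmitter counterparts of the tail bounds (\ref{eq:tail_ach}) and (\ref{eq:tail_con}) below.

Bounding an error indicator by the scores of the competing candidates is a device used by Gallager \cite{Gallager}. Lomnitz and Feder \cite{LF} derive the direct channel coding theorem from the fact that a competitor's likelihood ratio has mean one. Achievability bounds without thresholds are also obtained in \cite{YAG}, by stochastic decoding and Jensen's inequality, and in \cite{LA}, by means of Poisson processes. The cancellation in our converse is the usual change of measure to an output that ignores the input (see, e.g., \cite{PPV}).

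Our contribution is to arrange these ideas as two reciprocal bounds on weighted means. This removes the typical and threshold sets from both halves of the coding argument.

\subsection{Paper Organization}
Section~\ref{sec:model} recalls the model. The two bounds are proved in Section~\ref{sec:finite}. Section~\ref{sec:asymptotic} deduces the capacity theorem and compares the proof with earlier ones, and Section~\ref{sec:conclusion} offers closing comments.

\subsection{Notational Remarks}
Logarithms are to base $2$. We write $H(U)$ for the entropy of a random variable $U$ and $H(p)$ for that of the Bernoulli distribution $\bern(p)$. Binary sequences such as $X^n$ are column vectors over the field with two elements, whose addition is $\oplus$. The indicator of an event is $\ind{\cdot}$. Expectations are sums over outcomes of positive probability only.

\section{System Model and Problem Statement}\label{sec:model}
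The setting is that of \cite{GBP}. Let $(S_1,\dots,S_M)$ be binary random variables with joint distribution $P_{S_1\cdots S_M}$, and put
\begin{equation*}
U\coloneqq S_1\oplus\dots\oplus S_M\;.
\end{equation*}
From $k$ independent copies of this tuple, terminal $m$ observes its own sequence $S_m^k$. The legitimate receiver is to recover $U^k=S_1^k\oplus\dots\oplus S_M^k$.

When the terminals send $X_1^n,\dots,X_M^n\in\{0,1\}^n$, the legitimate receiver and the eavesdropper obtain, respectively,
\begin{subequations}\label{eq:channel}
\begin{align}
Y^n&=X_1^n\oplus\dots\oplus X_M^n\oplus N_Y^n\;,\\
Z^n&=X_1^n\oplus\dots\oplus X_M^n\oplus N_Z^n\;.
\end{align}
\end{subequations}
The entries of $N_Y^n$ are independent and identically distributed (i.i.d.) $\bern(p)$ and those of $N_Z^n$ are i.i.d.\ $\bern(q)$, with $p,q\in[0,1/2]$. The noise is independent of the sources and the channel inputs.

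\begin{definition}
A $(k,n)$ \emph{computation code} is specified by
\begin{itemize}
\item maps $\phi_m:\{0,1\}^k\to\{0,1\}^n$, $m=1,\dots,M$, which give the inputs $X_m^n=\phi_m(S_m^k)$;
\item a map $\psi:\{0,1\}^n\to\{0,1\}^k$, which gives the estimate $\hat U^k=\psi(Y^n)$.
\end{itemize}
We call the code \emph{linear} if there is one matrix $G\in\{0,1\}^{n\times k}$ with $\phi_m(s)=Gs$ for all $m$ and $s$.
\end{definition}

For a linear code, (\ref{eq:channel}) becomes
\begin{equation}
Y^n=GU^k\oplus N_Y^n\;,\qquad Z^n=GU^k\oplus N_Z^n\;.
\label{eq:linear}
\end{equation}
The \emph{error probability} and the \emph{leakage} of a code are
\begin{equation*}
P_e^{(n)}\coloneqq\Prob\bigl[\hat U^k\neq U^k\bigr]\;,\qquad
L^{(n)}\coloneqq\sum_{m=1}^M I(S_m^k;Z^n)\;.
\end{equation*}

\begin{definition}
A number $R>0$ is an \emph{achievable computation rate} if $P_e^{(n)}\to0$ along some sequence of $(\lceil nR\rceil,n)$ computation codes.\footnote{The rounding is immaterial, as the proof uses only $k/n\to R$.} It is an \emph{achievable secrecy computation-rate} if the sequence can be chosen so that $L^{(n)}\to0$ as well. Rate $0$ counts as achievable in both senses. The respective suprema are the \emph{computation capacity} $C_{\mathsf c}$ and the \emph{secrecy computation-capacity} $C_{\mathsf{sc}}$.
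\end{definition}

\section{The Finite Block Length Case}\label{sec:finite}
We first keep $k$ and $n$ fixed. Let $P$ and $Q$ be the probability mass functions of $U^k$ and $N_Y^n$, and define
\begin{equation*}
V\coloneqq2^nP(U^k)\,Q(N_Y^n)\;.
\end{equation*}
This random variable is positive with probability one and does not depend on the code.

\begin{theorem}\label{thm:weighted}
For every joint source distribution, every $p\in[0,1/2]$, and all $k,n\geq1$, some linear $(k,n)$ computation code satisfies
\begin{equation}
\E\bigl[V\,\ind{\hat U^k\neq U^k}\bigr]\leq1\;,
\label{eq:ach}
\end{equation}
and every $(k,n)$ computation code satisfies
\begin{equation}
\E\bigl[V^{-1}\ind{\hat U^k=U^k}\bigr]\leq1\;.
\label{eq:con}
\end{equation}
\end{theorem}

\begin{IEEEproof} \emph{(Achievability).}
Draw $G$ uniformly from $\{0,1\}^{n\times k}$, independently of the sources and the noise. Let $\psi(y)$ be the lexicographically first $u\in\{0,1\}^k$ that maximizes the score $2^nP(u)Q(y\oplus Gu)$. By (\ref{eq:linear}), the true sequence $U^k$ has score $V$. If decoding fails, another sequence scores at least as much, so
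\begin{equation}
V\,\ind{\hat U^k\neq U^k}\leq\sum_{u\neq U^k}P(u)\,2^nQ\bigl(N_Y^n\oplus G(U^k\oplus u)\bigr)\;.
\label{eq:scores}
\end{equation}
Fix $U^k$ and $N_Y^n$. For $u\neq U^k$, the argument of $Q$ is a fixed vector plus a nonempty sum of independent uniform columns of $G$. It is thus uniform on $\{0,1\}^n$, and the factor $2^nQ(\cdot)$ has mean $1$. Hence the right-hand side of (\ref{eq:scores}) has mean at most $\sum_uP(u)=1$. This proves (\ref{eq:ach}) on average over $G$, and therefore for some $G$.

\emph{(Converse).}
Take any code and put $X^n\coloneqq X_1^n\oplus\dots\oplus X_M^n$. Given $(U^k,X^n)$, the output $y$ has probability $Q(y\oplus X^n)$, and for this output $V=2^nP(U^k)Q(y\oplus X^n)$. The two factors $Q$ cancel, which leaves
\begin{equation}
\E\bigl[V^{-1}\ind{\hat U^k=U^k}\,\big|\,U^k,X^n\bigr]\leq2^{-n}\sum_{y\in\{0,1\}^n}\frac{\ind{U^k=\psi(y)}}{P(U^k)}\;.
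\label{eq:cancel}
\end{equation}
(This is an inequality only because the sum includes any outputs of probability zero.) Each of the $2^n$ fractions has mean $1$ if $P(\psi(y))>0$ and mean $0$ otherwise. Taking expectations gives (\ref{eq:con}).
\end{IEEEproof}

\begin{remark}\label{rem:general}
The converse needs only that $N_Y^n$ is independent of $(U^k,X^n)$. It thus remains valid for encoders that cooperate or randomize.
\end{remark}

\section{The Asymptotic Case}\label{sec:asymptotic}
We now let the block length grow and obtain the main theorem of \cite{GBP}.

\subsection{The Secrecy Computation-Capacity}

\begin{theorem}[Goldenbaum, Boche, and Poor \cite{GBP}]\label{thm:main}
Let $p,q\in[0,1/2]$, and suppose that the modulo-2 sum $U$ of the sources satisfies $P_{S_mU}=P_{S_m}P_U$ for $m=1,\dots,M$. Then, for computing $U$ over the MAWC (\ref{eq:channel}),
\begin{equation*}
C_{\mathsf{sc}}=C_{\mathsf c}=\frac{1-H(p)}{H(U)}\;,
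\end{equation*}
where the quotient is read as $+\infty$ if $H(U)=0$.
\end{theorem}

\begin{IEEEproof}
If $H(U)=0$, the receiver knows $U^k$ in advance, and sending zeros achieves every rate without error or leakage. So let $H(U)>0$, $R>0$, and $k=\lceil nR\rceil$. Now $\log P(U^k)$ is a sum of $k$ i.i.d.\ terms of mean $-H(U)$, and $\log Q(N_Y^n)$ is a sum of $n$ i.i.d.\ terms of mean $-H(p)$. By the weak law of large numbers,
\begin{equation}
\frac1n\log V\;\longrightarrow\;\Delta\coloneqq1-H(p)-RH(U)\quad\text{in probability}\;.
\label{eq:lln}
\end{equation}

\emph{(Achievability).}
Let $\Delta>0$ and use the linear codes of Theorem~\ref{thm:weighted}. By (\ref{eq:ach}), the event that decoding fails and $V\geq n$ has probability at most $1/n$. With (\ref{eq:lln}), this gives
\begin{equation}
P_e^{(n)}\leq\Prob[V<n]+\frac1n\;\longrightarrow\;0\;.
\label{eq:tail_ach}
\end{equation}
The sources are memoryless and $P_{S_mU}=P_{S_m}P_U$, so $S_m^k$ is independent of $U^k$. As the noise is independent of the sources, $S_m^k$ is independent of the pair $(U^k,N_Z^n)$, and hence of $Z^n=GU^k\oplus N_Z^n$. This holds for each $m$, so $L^{(n)}=0$.

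\emph{(Converse).}
Let $\Delta<0$ and take any sequence of codes. By (\ref{eq:con}), the event that decoding succeeds and $V\leq1/n$ has probability at most $1/n$. With (\ref{eq:lln}), this gives
\begin{equation}
1-P_e^{(n)}\leq\Prob[V>1/n]+\frac1n\;\longrightarrow\;0\;.
\label{eq:tail_con}
\end{equation}
Together, the two parts show that $\frac{1-H(p)}{H(U)}\leq C_{\mathsf{sc}}\leq C_{\mathsf c}\leq\frac{1-H(p)}{H(U)}$.
\end{IEEEproof}

\begin{remark}
As in \cite{GBP}, the encoders are deterministic and the leakage is exactly zero for every $n$ and $q$. In addition, (\ref{eq:tail_con}) shows that the error probability tends to one at every rate above capacity. This holds without the independence assumption, and also for the encoders of Remark~\ref{rem:general}.
\end{remark}

\begin{remark}
For $p=q=0$, Theorem~\ref{thm:main} gives $1/H(U)$, in agreement with \cite[Th.\,4]{GBP}. The value $1$ stated for the noiseless channel in \cite[Th.\,1]{GBP} is the rate of uncoded transmission. It equals the capacity only when $U$ is uniform.
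\end{remark}

\subsection{Comparison with Earlier Proofs}\label{sec:comparison}
We compare the argument with the original proof and with two routes that can be assembled from the single-transmitter literature.

\emph{Concatenation \cite{GBP,NG}.} This route needs two random matrices, an intermediate block length, two decoders, and the linear source and channel coding theorems. Here, (\ref{eq:scores}) takes the place of all of these. The converse of \cite{GBP} needs the data processing inequality and the bound $n(1-H(p))$ on the mutual information of $n$ channel uses. Its first step, $kH(U)\leq I(U^k;\hat U^k)$, also needs a correction term from Fano's inequality when $P_e^{(n)}>0$. Here, (\ref{eq:cancel}) takes the place of these three tools and gives a stronger conclusion.

\emph{Typical set decoding \cite{Ray}.} In view of (\ref{eq:linear}), the single-matrix theorem of Ray et al.\ could replace the two coding theorems. To prove it by typical set decoding, one introduces a slack parameter, defines the typical sets, bounds their sizes and probabilities, and treats atypical outcomes and collisions as separate error events. A converse must then be supplied by other means. In (\ref{eq:scores}), nothing has to be counted, because each competitor enters with its probability $P(u)$ and these sum to at most one. The limit (\ref{eq:lln}) then serves the converse as well.

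\emph{Threshold decoding \cite{Han,YH}.} This route also leads to tail bounds of the form (\ref{eq:tail_ach}) and (\ref{eq:tail_con}). The cited direct lemmas are proved with independently drawn codewords, so they would first have to be redone for a linear ensemble. Their proofs build a threshold into the decoder and analyze two kinds of error, the second by a union bound and a change of measure. The converse proofs intersect a threshold set with each decoding region and its complement. The proof of Theorem~\ref{thm:weighted} needs none of these decompositions and has no free parameter. A threshold enters only afterwards, through Markov's inequality.

Some coding argument cannot be avoided. For $M=2$ and independent uniform sources, Theorem~\ref{thm:main} implies Shannon's direct coding theorem for the BSC. In the present proof, that work is done by (\ref{eq:scores}) and (\ref{eq:lln}).

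\section{Conclusion}\label{sec:conclusion}
We have given an elementary proof that the modulo-2 sum of memoryless binary sources, each independent of that sum, has secrecy computation-capacity $(1-H(p))/H(U)$ over the binary modulo-2 adder MAWC. Achievability and the strong converse come from two reciprocal bounds on the same random variable, and the weak law of large numbers is the only limit theorem used.

The independence assumption enters only in the secrecy step. Without it, the proof still determines $C_{\mathsf c}$, but it gives only the upper bound $C_{\mathsf{sc}}\leq C_{\mathsf c}$. The question raised in \cite{GBP} of finding $C_{\mathsf{sc}}$ for such sources is not addressed here.

\end{document}
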